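# The Complexity of the Pruning Order for Pattern Based Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding, for two patterns $p$ and $q$, whether $p$ occurs at least as many times as $q$ in every string. This relation holds exactly when the integer version of the pruning bound for pattern based linear regression, calculated at $p$, is valid for $q$ on all data. We show that for don't care patterns the relation is PSPACE-complete over every fixed alphabet of size at least two, and that the shortest counterexample can be exponentially long. We further show that for patterns with variable length gaps, whose occurrences are counted as embeddings, the relation is undecidable, even for binary patterns with a bounded number of gaps. If only presence or absence is compared, the two problems are coNP-complete and solvable in polynomial time, respectively.

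## 1 Introduction

Regulatory elements in DNA can be sought by fitting the expression level of each gene to the number of occurrences of a pattern in its upstream region [2]. Bannai, Hatano, Inenaga and Takeda [1] formulated this task as *pattern based linear regression*, and gave a branch and bound algorithm that also handles patterns with don't care symbols. From the counts of a pattern $p$, it calculates a lower bound on the error of every pattern $q$ that occurs at most as often as $p$ in each input string. The bound treats counts as real numbers, and they propose restricting them to integers in order to strengthen it.

Pruning is useful only if such patterns $q$ can be recognized without counting their occurrences. The search in [1] therefore uses the extensions of $p$, which occur at most as often as $p$ whatever the data are. However, there are other such patterns. Over the binary alphabet, `10.1` never occurs more often than `01`, although no part of `10.1` spells `01`. This raises a question that does not seem to have been studied: *given $p$ and $q$, can we tell whether $p$ occurs at least as often as $q$ in every string?*

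Earlier hardness results on don't cares mostly concern presence or absence. Avoidability of a set of patterns is NP-hard [3], and equivalence of Boolean combinations of SQL LIKE patterns is PSPACE-complete [4]. Problems on a single string with don't cares can also be hard, for example finding a shortest cover [5], or counting the completions that contain a given pattern [6].

Inequalities between counts have been studied for expressions built from many patterns. Answering a question of Mateescu, Salomaa and Yu [7], Seki [8] showed that inequalities between polynomials in subsequence counts are undecidable. In database theory, the comparison of counts is known as bag containment [9]. It has long been known to be undecidable for unions of conjunctive queries [10], and after a series of partial results, including [11, 12], it was very recently shown to be undecidable for single conjunctive queries [13, 14]. These results do not settle our question. Seki's theorem uses sums and products of patterns, whereas we have one pattern on each side. The database results range over arbitrary queries and arbitrary finite structures, whereas we have string patterns and strings.

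In this paper, we determine the complexity of the question for don't care patterns and for variable length don't care (VLDC) patterns [15]. We first show that the real and the integer bound correspond exactly to comparing presence and comparing counts. We then prove the results in Table 1. The main results are the last two entries of the right column. The other entries are easy or close to known results, and are included for comparison.

**Table 1.** Complexity of comparing two patterns on all strings over a fixed alphabet of size at least two. Occurrences of VLDC patterns are counted as embeddings.

| pattern class | presence (real bound) | counts (integer bound) |
|---|---|---|
| substring | linear time | linear time |
| don't care | coNP-complete | PSPACE-complete |
| VLDC | polynomial time | undecidable |

## 2 Preliminaries

Let $\Sigma$ be a fixed finite alphabet containing $0$ and $1$, and let $\sigma=|\Sigma|$. We write $len(w)$ for the length of $w$, $\varepsilon$ for the empty string, and $\mathbf N$ for the set of non-negative integers.

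A *don't care pattern* $p$ is a non-empty string over $\Sigma\cup\{.\}$. An *instance* of $p$ is obtained by replacing each don't care symbol "." with a character of $\Sigma$. The matching function $\psi_p(s)$ is the number of positions of $s$ at which an instance of $p$ starts. A *substring pattern* is a don't care pattern without don't cares.

A *VLDC pattern* has the form $p=p_1\star\cdots\star p_e$, where the *pieces* $p_i$ are non-empty strings over $\Sigma$, and each $\star$ is called a *gap*. An *embedding* of $p$ in $s$ is a choice of non-overlapping occurrences of $p_1,\dots,p_e$ in $s$, in this order. Here $\psi_p(s)$ is the number of embeddings. If all pieces are single characters, this is the usual number of occurrences of a subsequence.

**Definition 1.** *Denote $q\preceq_{\rm cnt}p$ if $\psi_q(s)\le\psi_p(s)$ for all $s\in\Sigma^\ast$. Denote $q\preceq_{\rm ind}p$ if $\psi_q(s)>0$ implies $\psi_p(s)>0$ for all $s\in\Sigma^\ast$.*

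We call these the *count order* and the *indicator order*. The former is the preorder of [1, Definition 1], required to hold for all data. A *counterexample* is a string $s$ with $\psi_q(s)>\psi_p(s)$.

For example, let $\Sigma=\{0,1\}$. Both instances of `0.1` contain `01`, so `0.1` $\preceq_{\rm ind}$ `01`. The count order fails, since `0011` is a counterexample. On the other hand, `10.1` $\preceq_{\rm cnt}$ `01`. An occurrence of `10.1` at position $i$ gives an occurrence of `01` at $i+1$ or $i+2$, and these are distinct for distinct $i$ because `10.1` cannot occur at two consecutive positions.

An input of the regression problem is a sequence of pairs $(s_1,y_1),\dots,(s_n,y_n)\in\Sigma^\ast\times\mathbf R$. Let $\boldsymbol\psi_p=(\psi_p(s_1),\dots,\psi_p(s_n))$, and

$$RSS(\boldsymbol y|\boldsymbol z)=\min_{\beta_0,\beta_1}\sum_{i=1}^n(y_i-\beta_0-\beta_1z_i)^2 .$$

The score of $p$ is $RSS(\boldsymbol y|\boldsymbol\psi_p)$. Let $LB_{\mathbf R}(p)$ be the infimum of $RSS(\boldsymbol y|\boldsymbol z)$ over real vectors with $0\le z_i\le\psi_p(s_i)$ for all $i$. Let $LB_{\mathbf Z}(p)$ be the minimum over such integer vectors. These are the bound used in [1] and the discretized bound proposed there.

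**Definition 2 (Safe Pruning).** *A bound $LB(p)$ is* safe *for $q$ if $LB(p)\le RSS(\boldsymbol y|\boldsymbol\psi_q)$ for every input.*

## 3 Methods

### 3.1 Safe Pruning and the Two Orders

We begin by showing that the two orders describe exactly what the two bounds can prune.

**Theorem 1.** *Let $p$ and $q$ be don't care or VLDC patterns. Then $LB_{\mathbf R}(p)$ is safe for $q$ if and only if $q\preceq_{\rm ind}p$, and $LB_{\mathbf Z}(p)$ is safe for $q$ if and only if $q\preceq_{\rm cnt}p$.*

*Proof.* If $q\preceq_{\rm ind}p$, then $\boldsymbol z=\eta\boldsymbol\psi_q$ is feasible for small $\eta>0$, and has the same $RSS$ as $\boldsymbol\psi_q$. Otherwise, take $s$ with $\psi_q(s)>0=\psi_p(s)$. On the input $(\varepsilon,0),(s,1)$, the score of $q$ is $0$, while $LB_{\mathbf R}(p)=1/2$.

If $q\preceq_{\rm cnt}p$, then $\boldsymbol\psi_q$ is a feasible integer vector. Otherwise, let $s$ be a counterexample, and let $t$ be a shortest string in which $q$ occurs, so that $\psi_q(t)=1$. On the input $(\varepsilon,0),(t,1),(s,\psi_q(s))$, the score of $q$ is $0$. Suppose that a feasible integer vector $\boldsymbol z$ also fits exactly. Since $z_1=0$, we have $\beta_0=0$ and $\beta_1z_2=1$. Hence $z_2\ge1$ and $z_3=z_2\psi_q(s)>\psi_p(s)$, a contradiction. Therefore $LB_{\mathbf Z}(p)>0$. □

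Say that $p$ *generalizes a substring of* $q$ if $p$ can be placed within $q$ so that each character of $p$ other than "." lies on the same character of $q$. The next lemma collects the easy cases.

**Lemma 1.** *(i) Let $p,q$ be don't care patterns. If $q$ has no don't cares, or if some character of $\Sigma$ does not appear in $p$, then each of the two orders holds if and only if $p$ generalizes a substring of $q$. (ii) For VLDC patterns, $q\preceq_{\rm ind}p$ can be decided in polynomial time.*

*Proof.* (i) If $p$ generalizes a substring of $q$, a fixed shift maps occurrences of $q$ injectively to occurrences of $p$. Conversely, let $q\preceq_{\rm ind}p$, and fill the don't cares of $q$, if any, with a character absent from $p$. An occurrence of $p$ in the resulting string is a placement as required.

(ii) A VLDC pattern occurs if and only if the greedy leftmost search for its pieces succeeds. Chaining the Knuth-Morris-Pratt automata [16] of the pieces thus gives a deterministic automaton of linear size. Inclusion of two such automata is tested on their product. □

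In particular, for substring patterns both orders are decided by one run of linear time string matching.

### 3.2 Don't Care Patterns

**An Upper Bound.** Counterexamples can be found by a search whose cost is exponential only in the number of don't cares of $q$.

**Theorem 2.** *Let $p,q$ be don't care patterns, where $q$ has length $m$ and $k$ don't cares, and let $V=m^2\sigma^{2k}$. If a counterexample exists, there is one of length at most $m+(m+1)V$. The relation $q\preceq_{\rm cnt}p$ can be decided in time polynomial in $V$ and $len(p)$, and also in polynomial space.*

*Proof.* If $len(p)>m$, any instance of $q$ is a counterexample, so assume $len(p)\le m$. In a shortest counterexample, every position is covered by an occurrence of $q$. Otherwise, cutting out an uncovered position would give two strings which together have all the occurrences of $q$ and no additional occurrences of $p$. One of them would be a shorter counterexample.

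Consider a substring of length $m$ of this counterexample, and take the rightmost occurrence of $q$ covering its first position. If this occurrence ends early, any occurrence covering the next position covers the rest of the substring. Hence the substring is a suffix of an instance of $q$, followed by a possibly empty substring of an instance of $q$. There are at most $V$ strings of length $m$ with this form.

Make these strings the vertices of a graph, with an edge $w\to w'$ if $w'$ arises by deleting the first character of $w$ and appending a character. The weight of the edge is

$$[\,w'\text{ is an instance of }q\,]-[\,\text{a suffix of }w'\text{ is an instance of }p\,].$$

A walk from $w_0$ spells a string $s$, and $\psi_q(s)-\psi_p(s)$ is the weight of the walk plus $\psi_q(w_0)-\psi_p(w_0)\ge-m$. If there is a cycle of positive weight, going $m+1$ times around a simple one spells a counterexample. If there is none, only simple paths need to be considered. This gives the length bound, and the Bellman-Ford algorithm gives the time bound.

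Finally, a counterexample within the length bound can be guessed character by character, keeping only the last $m$ characters and counters of polynomially many bits. Polynomial space follows from Savitch's theorem [17]. □

**Packing Many Conditions into One Pattern.** For the lower bounds, a single pattern must test many conditions. We let each condition be tested by a different alignment of the pattern against a periodic background.

Fix $W\ge1$. A *term* is a conjunction of conditions of the form $\omega[i]=a$ or $\omega'[i]=a$ on a pair $\omega,\omega'\in\Sigma^W$, in which each index $i$ appears at most once. For a list of terms $T_1,\dots,T_J$, possibly with repetitions, let the *cost* $c(\omega,\omega')$ be the number of $j$ for which $T_j$ is satisfied.

**Lemma 2.** *Given $W$ and a non-empty list of terms, we can construct in polynomial time don't care patterns $u$ and $p$ with the following properties. The pattern $u$ has exactly $W$ don't cares; let $u(\omega)$ be the instance obtained by filling them with $\omega$.*

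1. *$\psi_p(u(\omega_1)\cdots u(\omega_R))=\sum_{i=1}^{R-1}c(\omega_i,\omega_{i+1})$ for all $R\ge 1$ and $\omega_1,\dots,\omega_R\in\Sigma^W$.*
2. *In any string, an occurrence of $p$ lies within at most one occurrence of $uu$.*

*Proof.* Write the conditions of $T_j$ on $\omega$ and on $\omega'$ as don't care patterns $T_j^1$ and $T_j^2$ of length $W$. Since no index appears twice, they have a common instance $\bar T_j$.

Let $a_j=2(J+1)j^2+j$ for $0\le j\le J$, and let $L=a_J$. The differences $a_i-a_j$ with $i\ne j$ are non-zero and pairwise distinct. Indeed, the residue of $a_i-a_j$ modulo $2(J+1)$ determines $i-j$, and the quotient $(a_i-a_j)/(i-j)$ then determines $i+j$.

Both patterns consist of *slots* of length $W+3$. We use the slots

$$\mathit{head}=1^{W+2}0,\qquad \mathit{key}=01^{W+1}0,\qquad \langle z\rangle=0z00\quad(len(z)=W).$$

The pattern $u$ has $S=2L+2$ slots, numbered from $-L-1$ to $L$:

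- slot $-L-1$ is $\mathit{head}$;
- slot $0$ is $\langle z\rangle$, where $z$ consists of $W$ don't cares;
- slot $-a_j=a_0-a_j$ is $\mathit{key}$, for $1\le j\le J$;
- slot $a_i-a_j$ is $\langle\bar T_i\rangle$, for distinct $i,j\in\{1,\dots,J\}$;
- every other slot is $\langle0^W\rangle$.

The pattern $p$ has slots numbered from $0$ to $S+L$. Slot $0$ is $\mathit{key}$. For $1\le i\le J$, slot $a_i$ is $\langle T_i^1\rangle$ and slot $S+a_i$ is $\langle T_i^2\rangle$. All other slots consist of don't cares.

Call an instance of $u$ a *row*. Every slot of a row ends with $0$. In a concatenation of rows, the maximal runs of $1$'s therefore have length $W+2$ in heads, $W+1$ in keys, and at most $W$ elsewhere. Hence an occurrence of $p$ must start at slot $-a_j$ of some row, for some $j$.

In this alignment, slots $a_i$ and $S+a_i$ of $p$ lie on slot $a_i-a_j$ of that row and of the next row, respectively. The alignment fits in the string exactly when the next row exists. For $i\ne j$, both slots match, because they lie on $\langle\bar T_i\rangle$. For $i=j$, they lie on slot $0$ of the two rows, and match exactly when $T_j$ is satisfied. This proves property 1.

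An occurrence of $p$ within two consecutive rows covers the head of the second row and no part of the head of the first. It thus contains exactly one occurrence of $1^{W+2}$, whose position determines the position of the two rows. This proves property 2. □

**Theorem 3.** *For don't care patterns, deciding $q\preceq_{\rm ind}p$ is coNP-complete.*

*Proof.* The relation holds if and only if $p$ occurs in every instance of $q$, so the problem is in coNP. Given a DNF formula in $W$ variables, take its conjunctions as terms on $\omega$, and add the terms $\omega[i]=a$ for all $i$ and all $a\in\Sigma\setminus\{0,1\}$. By Lemma 2, $uu\preceq_{\rm ind}p$ if and only if the formula is a tautology. □

**Counting along a Computation.** Overlapping occurrences of $q$ can share occurrences of $p$. A shortage of a single occurrence can then be carried along an arbitrarily long string, which makes the count order harder.

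**Theorem 4.** *For don't care patterns, deciding $q\preceq_{\rm cnt}p$ is PSPACE-complete.*

*Proof.* Membership is part of Theorem 2. For hardness, we use reachability in a directed graph on $\{0,1\}^b$ whose edge relation is given by a Boolean circuit. This problem is PSPACE-complete, as configuration graphs show [17]. By adding two vertices, we may assume that no edge enters the source, no edge leaves the sink, and no edge goes from the source to the sink.

Using auxiliary variables $Z$ for the gates of a circuit, construct a CNF formula $\Phi(X,Y,f,Z)$ with the following property. It can be satisfied by a choice of $Z$ exactly when $X\to Y$ is an edge and the bit $f$ has the value

$$f=\begin{cases}0&\text{if $X$ is the source or $Y$ is the sink,}\\1&\text{otherwise.}\end{cases}$$

Let $W$ be the number of variables of $\Phi$, and regard $\omega\in\Sigma^W$ as a tuple $(X,Y,f,Z)$. Call $\omega$ *legal* if it is binary and satisfies $\Phi$.

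List the term "$f(\omega)=1$" once, and each of the following terms twice:

- $\omega[i]=a$, for each $i$ and each $a\in\Sigma\setminus\{0,1\}$;
- all literals of $C$ are false in $\omega$, for each non-tautological clause $C$ of $\Phi$;
- $Y(\omega)[i]=a$ and $X(\omega')[i]=a'$, for each $i$ and all distinct $a,a'\in\Sigma$.

If $\omega$ is legal and $Y(\omega)=X(\omega')$, then $c(\omega,\omega')=f(\omega)$. In every other case, $c(\omega,\omega')\ge2$. Take $u$ and $p$ from Lemma 2, and let $q=uuu$. We claim that $q\preceq_{\rm cnt}p$ if and only if the sink is unreachable. This suffices, since PSPACE is closed under complement.

Suppose that there is a path from the source to the sink, with $h\ge2$ edges. Encode its edges by legal $\omega_1,\dots,\omega_h$, and choose any $\omega_{h+1}$ whose $X$ part is the sink. The consecutive costs are $0,1,\dots,1,0$. The string $u(\omega_1)\cdots u(\omega_{h+1})$ thus has $h-2$ occurrences of $p$, and at least $h-1$ occurrences of $q$.

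Conversely, suppose that the sink is unreachable, and let $s$ be any string. Partition the starting positions of $uu$ in $s$ into maximal progressions with difference $len(u)$. A progression with $h$ elements reads consecutive rows $u(\omega_1),\dots,u(\omega_{h+1})$. It contains exactly $h-1$ starting positions of $q$, and every starting position of $q$ lies in a progression. Let $c_i=c(\omega_i,\omega_{i+1})$. By both properties in Lemma 2, it suffices to show that $\sum_{i=1}^hc_i\ge h-1$ for each progression.

Suppose that $c_i=c_j=0$ for some $i<j$, and that all costs between them are $1$. Then $\omega_i,\dots,\omega_j$ are legal and describe a walk whose first and last edges have $f=0$. The first edge is followed by another, so it does not enter the sink, and must leave the source. The last edge is preceded by another, so it does not leave the source, and must enter the sink. This contradicts our assumption. Hence there is a cost of at least $2$ between any two successive zero costs, and $\sum_i(c_i-1)\ge-1$. □

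The exponential dependence on $k$ in the length bound of Theorem 2 cannot be avoided.

**Corollary 1.** *For each $b\ge2$, there are don't care patterns $p,q$ of length polynomial in $b$, where $q$ has $O(b)$ don't cares, such that counterexamples exist and all have length at least $2^b$.*

*Proof.* Apply the reduction to the path $0\to1\to\cdots\to2^b-1$. Its edge relation has a circuit of size $O(b)$, so $q$ has $3W=O(b)$ don't cares. By the last part of the proof, a counterexample contains rows that describe the entire path. □

### 3.3 VLDC Patterns

We reduce from Hilbert's tenth problem, as do [8, 10–12]. The difficulty is that both sides of a polynomial inequality must become single patterns. We first use overlaps to make the count of one string behave like a sum. This gives an inequality with a single product on its smaller side. We then merge the larger side into one pattern.

Call an integer polynomial *admissible* if it has degree at most $2$ in each variable, and every monomial with a negative coefficient is multilinear. The following is a standard normalization.

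**Lemma 3.** *There is a constant $d$ for which it is co-r.e.-hard to decide whether a given admissible polynomial $H(x_1,\dots,x_d)$ is non-negative on $\mathbf N^d$.*

*Proof.* By Matiyasevich's theorem [18], there is a fixed integer polynomial $G$ such that the set of $\theta\in\mathbf N$ for which $G(\theta,\boldsymbol y)=0$ has a solution over $\mathbf N$ is r.e.-complete. Move the negative terms to the other side, add $1$ to both sides, and introduce variables for intermediate values and for copies. We obtain a fixed system of equations of the forms

$$x_i=1,\qquad x_i=x_j,\qquad x_i=x_j+x_k,\qquad x_i=x_jx_k,$$

where the variables within each equation are distinct, and $x_1$ stands for $\theta$. Add the equation $x_1=\theta$. Let $H$ be the sum of the squared differences between the two sides of all equations, minus $1$. Expanding the squares shows that $H$ is admissible. It takes a negative value exactly when the system has a solution. □

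**Obtaining a Sum from Overlaps.** For the moment, we use characters $\mathtt a,\mathtt b$, and allow texts to contain any other characters as well. Let

$$U=\mathtt{aabbaa},\qquad P=\mathtt{baaab},\qquad Q=\mathtt{baab},\qquad \rho(z)=\psi_{\mathtt a}(z)+4\psi_{Q\star Q}(z).$$

**Lemma 4.** *For every string $z$, there is an $x\in\mathbf N$ such that*

$$4\psi_U(z)\le\rho(z)+x+2,\qquad x\le\psi_P(z),\qquad\binom x2\le\psi_{P\star P}(z).$$

*For every $x\in\mathbf N$, all three are equalities for the string $z=\mathtt{aabbaabb}(\mathtt{aaabb})^x\mathtt{aa}$.*

*Proof.* Two occurrences of $U$ can overlap only if their starting positions differ by $4$ or $5$, so only consecutive occurrences overlap. Let $x$ and $c$ be the numbers of consecutive pairs at distance $5$ and $4$, respectively. Such pairs share one and two $\mathtt a$'s, respectively, so

$$4\psi_U(z)-x-2c\le\psi_{\mathtt a}(z).$$

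A pair at distance $5$ gives an occurrence of $P$, from the second $\mathtt b$ of the first $U$ to the first $\mathtt b$ of the next. In the same way, a pair at distance $4$ gives an occurrence of $Q$. All these occurrences are disjoint. Hence $\psi_P(z)\ge x$, $\psi_{P\star P}(z)\ge\binom x2$ and $\psi_{Q\star Q}(z)\ge\binom c2$. The first inequality follows because $2c\le2+4\binom c2$ for all $c\in\mathbf N$.

The given string has $x+2$ occurrences of $U$, $3x+6$ of $\mathtt a$, one of $Q$, and $x$ pairwise disjoint occurrences of $P$. The equalities follow. □

A *profile* is a tuple $\boldsymbol v=(v_0,\dots,v_d)$ of VLDC patterns over $\{\mathtt a,\mathtt b\}$. We also allow a component to be empty, in which case its matching function is the constant $1$. For a tuple of strings $\boldsymbol z=(z_0,\dots,z_d)$, let $\Psi_{\boldsymbol v}(\boldsymbol z)=\prod_{g=0}^d\psi_{v_g}(z_g)$. We consider inequalities

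$$\Psi_{\boldsymbol u}(\boldsymbol z)\le\sum_{j=1}^rc_j\Psi_{\boldsymbol v_j}(\boldsymbol z)\tag{1}$$

with positive integer weights $c_j$. Call (1) *valid* if it holds for all $\boldsymbol z$. Characters other than $\mathtt a,\mathtt b$ can all be replaced by one spare character $\bot$ without changing either side.

**Lemma 5.** *Given an admissible $H$ in $d$ variables, we can compute an inequality (1) that is valid if and only if $H\ge0$ on $\mathbf N^d$. It has $1\le r\le5^d+1$, and each component of each profile has at most two pieces.*

*Proof.* Let $K\ge1$ bound the absolute values of the coefficients of $H$. Let $\ell=4^dK$, $E=\mathtt a^\ell$, and $\boldsymbol u=(E,U,\dots,U)$. For every string $z$,

$$\psi_E(z)\le\ell+\psi_{E\star E}(z),\tag{2}$$

since the first occurrence of $E$ is disjoint from every occurrence after the $\ell$-th one. Consider the polynomial

$$A(\boldsymbol\rho,\boldsymbol x)=K\prod_{g=1}^d(\rho_g+x_g+2)+H(\boldsymbol x).$$

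Every multilinear monomial in $\boldsymbol x$ has coefficient at least $K$ in the first summand. Since $H$ is admissible, all coefficients of $A$ are non-negative. Moreover, the part of any monomial that involves index $g$ is one of $1,\rho_g,x_g,x_g^2$.

Substitute $\rho_g=\rho(z_g)$ and $x_g^2=x_g+2\binom{x_g}2$. Then $A$ becomes a non-negative integer combination of at most $5^d$ products, whose $g$-th factor is one of

$$1,\qquad\psi_{\mathtt a}(z_g),\qquad\psi_{Q\star Q}(z_g),\qquad x_g,\qquad\binom{x_g}2.$$

Replace the last two by $\psi_P(z_g)$ and $\psi_{P\star P}(z_g)$. This gives a weighted sum $B(\boldsymbol z)$ of values of profiles whose component $0$ is empty. The right side of (1) is defined as $B(\boldsymbol z)+\Psi_{\boldsymbol e}(\boldsymbol z)$, where $\boldsymbol e=(E\star E,U,\dots,U)$.

Suppose that $H\ge0$ on $\mathbf N^d$. Given $\boldsymbol z$, let $x_g$ be the number that Lemma 4 provides for $z_g$. By (2) and Lemma 4,

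$$\Psi_{\boldsymbol u}(\boldsymbol z)-\Psi_{\boldsymbol e}(\boldsymbol z)\le K\prod_{g=1}^d4\psi_U(z_g)\le K\prod_{g=1}^d(\rho_g+x_g+2)\le A(\boldsymbol\rho,\boldsymbol x)\le B(\boldsymbol z).$$

Suppose instead that $H(\boldsymbol x)<0$. For $g\ge1$, let $z_g$ be the string of Lemma 4 for $x_g$. Let $z_0=\mathtt a^{2\ell-1}$, so that $\psi_E(z_0)=\ell$ and $\psi_{E\star E}(z_0)=0$. The first, second and fourth inequalities above are now equalities, while the third is strictly reversed. Hence (1) fails. □

**Merging a Sum into One Pattern.** We place the summands one after another in $p$, and let $q$ begin and end with a string that can absorb all summands but one. The idea of parking the unused summands on a fixed part of the input is that of Marcinkowski and Ostropolski-Nalewaja [12] for conjunctive queries. In a string, a summand can also be parked only in part, which creates unwanted embeddings. We make them negligible by repeating two blocks many times.

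**Lemma 6.** *Given an inequality (1) with $r\ge1$, we can compute an alphabet $\Gamma$ not containing $\bot$, and VLDC patterns $p,q$ over $\Gamma$, such that (1) is valid if and only if $\psi_q(s)\le\psi_p(s)$ for all $s\in(\Gamma\cup\{\bot\})^\ast$. The numbers of gaps in $p$ and $q$ are bounded in terms of $d$, $r$ and the numbers of pieces in the profiles.*

*Proof.* Let $\Gamma$ consist of $\mathtt a,\mathtt b$ and new characters $\#_0,\dots,\#_r$, $f_0,\dots,f_r$, $\lozenge_0,\dots,\lozenge_{d+1}$ and $h$. For a profile $\boldsymbol v$, let

$$[\boldsymbol v]=\lozenge_0\star v_0\star\lozenge_1\star v_1\star\cdots\star\lozenge_d\star v_d\star\lozenge_{d+1},$$

where empty components are omitted. Define

$$\tau_j=f_j\star[\boldsymbol v_j]\star h,\qquad p=\#_0\star\tau_1\star\#_1\star\cdots\star\tau_r\star\#_r .$$

Let $M$ be the string obtained by deleting the gaps of $p$. Each piece of $p$ thus has its *own place* in $M$. Finally, let

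$$F=f_0f_1^{c_1}\cdots f_r^{c_r},\qquad q=M\star F\star[\boldsymbol u]\star h\star M .$$

The claim about the number of gaps is immediate.

Suppose that (1) is valid, and let $s$ be any string. A *frame* is an embedding of $M\star F\star\lozenge_0\star\cdots\star\lozenge_{d+1}\star h\star M$ in $s$. It determines a tuple $\boldsymbol z$, where $z_g$ is the substring strictly between the chosen $\lozenge_g$ and $\lozenge_{g+1}$. Then $\psi_q(s)$ is the sum of $\Psi_{\boldsymbol u}(\boldsymbol z)$ over all frames.

For each frame and each $j$, construct $c_j\Psi_{\boldsymbol v_j}(\boldsymbol z)$ embeddings of $p$ as follows.

- Put the pieces up to $\#_{j-1}$ in their own places in the first $M$, and the pieces from $\#_j$ onward in their own places in the second $M$.
- Put the piece $f_j$ on any of its $c_j$ copies in $F$.
- Put the $\lozenge$'s and the $h$ of $\tau_j$ on those of the frame, and embed component $g$ of $\boldsymbol v_j$ in $z_g$ in any way.

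Each resulting embedding determines the frame and $j$. The positions of $\#_0$ and $\#_r$ locate the two copies of $M$, and $j$ is the least index for which $\#_j$ is outside the first copy. The position of $f_j$ locates $F$, because $f_0$ appears in $F$ only at the start, so that occurrences of $F$ cannot overlap. The rest of the frame is part of the embedding. Hence all the constructed embeddings are distinct, and summing (1) over the frames gives $\psi_q(s)\le\psi_p(s)$.

Suppose instead that (1) fails for a tuple $\boldsymbol z$ over $\{\mathtt a,\mathtt b,\bot\}$. For $t\ge1$, let

$$s_t=M\,F^t\,\lozenge_0z_0\lozenge_1z_1\cdots\lozenge_dz_d\lozenge_{d+1}\,h^t\,M .$$

Clearly $\psi_q(s_t)\ge t^2\Psi_{\boldsymbol u}(\boldsymbol z)$.

Each $\#_i$ occurs exactly twice in $s_t$, once in each displayed copy of $M$. An embedding of $p$ therefore puts $\#_0,\dots,\#_{j-1}$ in the first copy and the remaining ones in the second, for some $0\le j\le r+1$. When $\#_{i-1}$ and $\#_i$ are in the same copy, the pieces of $\tau_i$ exactly fill the space between them, so their placement is forced. Thus $j=0$ and $j=r+1$ give one embedding each, and for any other $j$, only the placement of $\tau_j$ is free.

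Exactly $c_jt^2\Psi_{\boldsymbol v_j}(\boldsymbol z)$ placements of $\tau_j$ put $f_j$ in $F^t$ and $h$ in $h^t$. In every other placement, $f_j$ or $h$ lies in a copy of $M$, which leaves $O(t)$ choices for this pair. The pieces of $[\boldsymbol v_j]$ share no character with $F^t$ or $h^t$, so their number of placements is bounded independently of $t$. Therefore

$$\psi_p(s_t)=t^2\sum_{j=1}^rc_j\Psi_{\boldsymbol v_j}(\boldsymbol z)+O(t),$$

which is smaller than $\psi_q(s_t)$ for large $t$. □

It remains to return to the alphabet $\Sigma$.

**Theorem 5.** *There is a constant $g_0$ such that, for every finite $\Sigma\supseteq\{0,1\}$, deciding $q\preceq_{\rm cnt}p$ is co-r.e.-complete, and hence undecidable, for VLDC patterns over $\{0,1\}$ with at most $g_0$ gaps.*

*Proof.* Counterexamples can be enumerated, so the problem is co-r.e. For hardness, apply Lemmas 3, 5 and 6. Since $d$ is a constant, the resulting patterns $p,q$ over $\Gamma$ have a bounded number of gaps.

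Encode the $i$-th character of $\Gamma$ by the codeword $11(01)^i00$, and let $\hat p,\hat q$ be the encoded patterns. A codeword contains $11$ only as a prefix and $00$ only as a suffix. Hence, in any string, distinct occurrences of codewords are disjoint.

For $s\in\Sigma^\ast$, let $dec(s)$ be obtained by replacing each occurrence of a codeword with its character, and each remaining character with $\bot$. Occurrences of an encoded piece in $s$ correspond bijectively to occurrences of the piece in $dec(s)$, preserving order and disjointness. Therefore

$$\psi_{\hat p}(s)=\psi_p(dec(s)),\qquad\psi_{\hat q}(s)=\psi_q(dec(s)).$$

Every string over $\Gamma\cup\{\bot\}$ equals $dec(s)$ for some $s$, as is seen by encoding $\bot$ as $0$. It follows that $\hat q\preceq_{\rm cnt}\hat p$ if and only if $H\ge0$ on $\mathbf N^d$. □

**Corollary 2.** *Deciding whether $LB_{\mathbf Z}(p)$ is safe for $q$ is PSPACE-complete for don't care patterns, and undecidable for VLDC patterns. Deciding whether $LB_{\mathbf R}(p)$ is safe for $q$ is coNP-complete for don't care patterns, and takes polynomial time for VLDC patterns.*

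*Proof.* Combine Theorem 1 with Theorems 3–5 and Lemma 1. □

## 4 Discussion

We determined how hard it is to recognize the patterns that a pruning bound covers on all data. No polynomial time rule recognizes all of them for don't care patterns unless P = NP, and for the integer bound unless P = PSPACE. For VLDC patterns and the integer bound, no algorithm does. These results do not affect the correctness of the search in [1], which uses only a sufficient condition. They also do not concern the comparison of two patterns on given data, which can be done by counting.

The two main results have different causes. The hardness for don't care patterns relies on $p$ using the whole alphabet, and disappears by Lemma 1 once one character is unused. The undecidability holds regardless of unused characters, but needs pieces longer than one character. Indeed, if all pieces are single characters and $q\preceq_{\rm cnt}p$, then $p$ is a subsequence of $q$. Repeating each character of $q$ $t$ times gives a string with at least $t^{e}$ embeddings of $q$, where $e$ is its number of pieces. So $p$ has at least $e$ pieces, and $p=q$.

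The constant $g_0$ comes from a universal Diophantine equation, and we have not tried to make it small. We leave open the least number of gaps that causes undecidability. One could also count the substrings that match a VLDC pattern, instead of its embeddings. The two conventions agree for patterns with at most one gap, but Theorem 5 is proved only for embeddings. Whether the count order is decidable under the other convention remains open.

## References

1. Bannai, H., Hatano, K., Inenaga, S., Takeda, M.: Practical algorithms for pattern based linear regression. In: Discovery Science (DS 2005). Volume 3735 of LNAI, Springer-Verlag (2005)
2. Bussemaker, H.J., Li, H., Siggia, E.D.: Regulatory element detection using correlation with expression. Nature Genetics **27** (2001) 167–171
3. Blanchet-Sadri, F., Jungers, R.M., Palumbo, J.: Testing avoidability on sets of partial words is hard. Theoretical Computer Science **410** (2009) 968–972
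4. Petersen, H.: LIKE patterns and complexity. arXiv:1903.06195 (2019)
5. Crochemore, M., Iliopoulos, C.S., Kociumaka, T., Radoszewski, J., Rytter, W., Waleń, T.: Covering problems for partial words and for indeterminate strings. arXiv:1412.3696 (2014)
6. Amarilli, A., Monet, M., Raphaël, P., Salvati, S.: On the complexity of language membership for probabilistic words. arXiv:2510.08127 (2025)
7. Mateescu, A., Salomaa, A., Yu, S.: Subword histories and Parikh matrices. J. Comput. Syst. Sci. **68** (2004) 1–21
8. Seki, S.: Absoluteness of subword inequality is undecidable. arXiv:1108.2758 (2011)
9. Chaudhuri, S., Vardi, M.Y.: Optimization of real conjunctive queries. In: Proc. PODS (1993) 59–70
10. Ioannidis, Y.E., Ramakrishnan, R.: Containment of conjunctive queries: beyond relations as sets. ACM Trans. Database Syst. **20** (1995) 288–324
11. Marcinkowski, J., Orda, M.: Bag semantics conjunctive query containment. Four small steps towards undecidability. In: Proc. PODS (2024)
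12. Marcinkowski, J., Ostropolski-Nalewaja, P.: Bag semantics query containment: the CQ vs. UCQ case and other stories. arXiv:2503.07219 (2025)
13. Konstantinidis, G., Li, X.: Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121 (2026)
14. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918 (2026)
15. Inenaga, S., Bannai, H., Shinohara, A., Takeda, M., Arikawa, S.: Discovering best variable-length-don't-care patterns. In: Discovery Science (DS 2002). Volume 2534 of LNAI, Springer-Verlag (2002) 86–97
16. Knuth, D.E., Morris, J.H., Pratt, V.R.: Fast pattern matching in strings. SIAM Journal on Computing **6** (1977) 323–350
17. Papadimitriou, C.H.: Computational Complexity. Addison-Wesley (1994)
18. Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
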